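\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}},ref={(\alph*)}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypotheses}
\numberwithin{equation}{section}

\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\mathbf d}
\newcommand{\e}{\mathbf e}
\newcommand{\diff}{\mathop{}\!\mathrm d}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}

\title[A sharp threshold in minimal-time mean field games]{A sharp kernel regularity threshold for absolute continuity in planar minimal-time mean field games}
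\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how regular the congestion kernel must be to prevent concentration in minimal-time mean field games, in a planar domain that agents may leave through its whole boundary. Absolute continuity of the distribution of agents was known for $\mathcal C^{1,1}$ kernels. For kernels with a singularity of order $\nu$ along curves of non-vanishing curvature, we show that the critical exponent is $3/2$. If $\nu\ge3/2$, every equilibrium with bounded initial density stays absolutely continuous inside the domain. For each $\nu\in[1,3/2)$, we construct such a kernel, a smooth initial density, and an equilibrium in which all but an arbitrarily small fraction of the crowd collapses onto a segment. Its value function is not semiconcave.

For curves of even type $p$, the critical exponent is $2-1/p$. In a periodic corridor of integer width $N\ge2$, the threshold $3/2$ is exact for the radially decreasing kernels $(1-\abs x^2)_+^\nu$. For every $\alpha\in(0,1)$, we also give a game with a $\mathcal C^{1,\alpha}$ kernel in which all equilibria starting in a certain ball collapse entirely.
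\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria in very large populations. Mazanti and Santambrogio \cite{MS} proposed such a game as a model for crowds. Each agent tries to leave a domain $\Omega$ as early as possible, and the other agents limit their speed. When the crowd has distribution $\mu$, the speed limit at $x$ is, in the main case of interest,
\begin{equation}\label{EqK}
K(\mu,x)=g\left(\int_{\overline\Omega}\chi(x-y)\eta(y)\diff\mu(y)\right),
\end{equation}
where $\chi$ is an averaging kernel and the weight $\eta$ discards the agents who have left.

Two levels of regularity appear in \cite{MS}. Lagrangian equilibria exist as soon as $\chi$ is Lipschitz continuous. For $\mathcal C^{1,1}$ data, and when the whole boundary is an exit, the value function is moreover semiconcave, and this is used to derive the MFG system. Sadeghi Arjmand and Mazanti \cite{SM1,SM2} later obtained that system without semiconcavity, for speeds that are only Lipschitz continuous in $x$. Its continuity equation is then an equation for measures. Dweik and Mazanti \cite{DM} proved that the crowd keeps a density, by propagating $L^p$ bounds. They weakened the regularity needed in time, but their argument relies on semiconcavity and on the Lipschitz continuity of $\nabla_xK$ in $x$. To our knowledge, it was not known whether a density persists for kernels between these two levels. Many standard kernels lie there, for instance $(1-\abs x^2)_+^\nu$ with $1\le\nu<2$.

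The goal of this paper is to find where the transition occurs in the plane. We consider kernels with a singularity of order $\nu$ along curves whose contact with their tangents has order at most $p$, so that $p=2$ for circles. Our main results are the following.
\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{TheoAC}: if $\nu\ge2-1/p$, every equilibrium with bounded initial density remains absolutely continuous in $\Omega$, with bounded entropy.
\item Theorem \ref{TheoCollapse}: if $p$ is even and $1\le\nu<2-1/p$, this fails for an explicit kernel, in every $\mathcal C^2$ domain with an axis of symmetry, for every symmetric weight that is positive in $\Omega$ and every $g$ with $g'<0$. Starting from a suitable smooth density, all but an arbitrarily small fraction of the agents gather on a segment, and the value function is not locally semiconcave.
\end{enumerate}
Letting $p$ grow, one sees that $\mathcal C^{1,1}$ cannot be replaced by any $\mathcal C^{1,\alpha}$ with $\alpha<1$ as the assumption on the kernel, either for the semiconcavity in \cite{MS} or for the estimates in \cite{DM}. Collapse onto a segment is also the worst possible behavior: for any Lipschitz kernel, a crowd with bounded initial density never charges a subset of $\Omega$ of zero length (Proposition \ref{PropFronts}).

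The exponent $3/2$ comes from the continuous unit distance problem. By Proposition \ref{PropFronts}, the crowd is at least one-dimensional. For such a measure, the pairs of points at distance $1+O(h)$ have mass $O(h^{1/2})$, and two parallel segments at distance one attain this bound. These facts about measures are known, see Oberlin and Oberlin \cite[Theorems 1.2 and 1.3]{OO}; the Fourier method goes back to Falconer \cite{Fa}. We combine the upper bound with stability estimates valid outside a small set of trajectories, in the spirit of Crippa and De Lellis \cite{CDL}. The endpoint is reached thanks to a square root gained in the stability exponent, as happens for second-order differential equations (see, e.g., \cite{Mi}). Below the threshold, the extremal configuration attracts the crowd in finite time, by a mechanism similar to the formation of dead cores \cite{BSS}. Finite-time collapse is well known for aggregation equations with non-smooth attractive kernels \cite{CDFLS}, and Dirac masses may form at the vertices in mean field games on networks \cite{AMMT}. Here concentration takes place in the interior of a smooth domain. In a periodic corridor, it occurs even though both $g$ and the radial profile of the kernel are non-increasing (Corollary \ref{CoroCorridor}).

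Let us state the limits of these results. Theorem \ref{TheoAC} gives neither $L^p$ bounds nor semiconcavity. Theorem \ref{TheoCollapse} concerns symmetric equilibria, which always exist; collapse of \emph{all} equilibria is proved only for kernels that are singular along a straight line (Proposition \ref{PropFlat}). The collapsing kernels in planar domains are not radial, and we do not know whether a radial kernel can produce collapse there.

Section \ref{SecNot} fixes the notations and Section \ref{SecModel} presents the model. Section \ref{SecOCP} studies the level sets of the value function. The two main theorems are proved in Sections \ref{SecAC} and \ref{SecCollapse}, and Section \ref{SecEx} contains the two further examples.

\section{Notations and preliminary definitions}\label{SecNot}

We write $(\e_1,\e_2)$ for the canonical basis of $\R^2$, $S(x_1,x_2)=(x_1,-x_2)$, and $s_+=\max(s,0)$. The closed ball of center $x$ and radius $r$ is $B(x,r)$, the distance is $\dist$, the Lebesgue measure is $\mathcal L^2$, and the one-dimensional Hausdorff measure is $\mathcal H^1$. The right and left derivatives in $x_2$ are $\partial_2^+$ and $\partial_2^-$. For a curve $\gamma$, we set $e_t(\gamma)=\gamma(t)$. Semiconcavity is always meant with a linear modulus.

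\begin{defi}
Let $p\ge2$ be an integer. A \emph{curve of type at most $p$} is the image of a $\mathcal C^\infty$ immersion $\varsigma:[0,1]\to\R^2$ such that $\sum_{i=1}^p\abs{v\cdot\varsigma^{(i)}(s)}>0$ for all $s\in[0,1]$ and $v\ne0$.
\end{defi}

For $p=2$, this means that the curvature does not vanish. Let $\Sigma$ be a finite union of such curves and $\omega$ be the sum of their arclength measures. Then $\omega(B(x,h))\ge ch$ for $x\in\Sigma$ and $h\le1$, and van der Corput's lemma \cite[Chapter VIII]{St} gives
\begin{equation}\label{EqDecay}
\abs{\widehat\omega(\zeta)}\le C\abs\zeta^{-1/p},\qquad\text{where }\widehat\omega(\zeta)=\int e^{-2\pi i\zeta\cdot x}\diff\omega(x).
\end{equation}
The next lemma is a version of the estimate in \cite[Theorem 1.2]{OO}. We include the proof because we need the linear dependence on the mass.

\begin{lemm}\label{LemmPairs}
Let $\Sigma$ be as above and $\mu$ be a finite measure with $\mu(B(x,r))\le Dr$ for all $x$ and $r$. Then, for $h\in(0,1]$ and some $C$ depending only on $\Sigma$ and $p$,
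\[
\mu\otimes\mu\bigl(\{(x,y)\mid\dist(x-y,\Sigma)\le h\}\bigr)\le CDh^{1/p}\mu(\R^2).
\]
\end{lemm}

\begin{proof}
Let $\Phi_r(x)=r^{-2}e^{-\pi\abs x^2/r^2}$. The assumption gives $\Phi_r*\mu\le CD/r$, hence
\[
\int\abs{\widehat\mu(\zeta)}^2e^{-\pi r^2\abs\zeta^2}\diff\zeta=\int\Phi_r*\mu\diff\mu\le\frac{CD}r\mu(\R^2).
\]
One has $\omega*\Phi_h\ge c/h$ on $\{\dist(\cdot,\Sigma)\le h\}$. Using \eqref{EqDecay} and $\abs\zeta^{-1/p}=c_p\int_0^\infty r^{1/p-1}e^{-\pi r^2\abs\zeta^2}\diff r$, the quantity to be estimated is therefore at most
\[
Ch\int\abs\zeta^{-1/p}e^{-\pi h^2\abs\zeta^2}\abs{\widehat\mu(\zeta)}^2\diff\zeta\le CDh\,\mu(\R^2)\int_0^\infty\frac{r^{1/p-1}}{\sqrt{r^2+h^2}}\diff r.
\]
The last integral equals $Ch^{1/p-1}$.
\end{proof}

\section{The MFG model}\label{SecModel}

Let $\Omega\subset\R^2$ be open and bounded and $k:\R_+\times\R^2\to(0,\infty)$ be a speed limit. A Lipschitz curve $\gamma$ in $\overline\Omega$ is \emph{admissible} if $\abs{\dot\gamma(t)}\le k(t,\gamma(t))$ almost everywhere. The \emph{value function} $\varphi(t,x)$ is the least time needed by an admissible curve with $\gamma(t)=x$ to reach $\partial\Omega$. An \emph{optimal trajectory} from $(t,x)$ achieves this time and then stays at its exit point. We denote by $\tau(\gamma)$ its instant of arrival, and we set
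\[
\psi(t,x)=t+\varphi(t,x).
\]
Unless stated otherwise, trajectories start at time $0$.

\begin{defi}[\cite{MS}]
A probability measure $Q$ on $\mathcal C(\R_+,\overline\Omega)$, with marginals $m_t={e_t}_\#Q$, is an \emph{equilibrium} with initial condition $m_0$ if $Q$-almost every curve is an optimal trajectory for $k(t,x)=K(m_t,x)$.
\end{defi}

We collect our assumptions here.

\begin{hypo}\label{Hyp}\mbox{}
\begin{enumerate}
\item\label{HDom} The set $\Omega\subset\R^2$ is non-empty, open, bounded, and connected, with $\mathcal C^2$ boundary.
\item\label{HK} The function $K$ is given by \eqref{EqK}, where $g\in\mathcal C^{1,1}(\R_+,(0,\infty))$, $\chi:\R^2\to\R_+$ and $\eta:\overline\Omega\to\R_+$ are bounded and Lipschitz continuous, and $\eta=0$ on $\partial\Omega$.
\item\label{HCong} One has $g'<0$ on $(0,\infty)$, $\eta>0$ in $\Omega$, and $\chi(0)>0$.
\item\label{HSym} The set $\Omega$ and the functions $\chi$ and $\eta$ are invariant under $S$.
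\end{enumerate}
\end{hypo}

Hypotheses \ref{Hyp}\ref{HDom} and \ref{HK} are assumed throughout. Under them, an equilibrium exists for every $m_0$ \cite[Proposition 3.6 and Theorem 5.1]{MS}. Hypotheses \ref{HCong} and \ref{HSym} are only used for the examples of collapse. The regularity of the kernel is measured as follows.

\begin{defi}\label{DefiClass}
Let $p\ge2$ be an integer and $\nu\in(1,2]$. A kernel $\chi$ as in Hypothesis \ref{Hyp}\ref{HK} belongs to $\mathcal K(p,\nu)$ if it is $\mathcal C^1$ on $\R^2\setminus\{0\}$ and, for every ball $B$, there are $C>0$ and a non-empty finite union $\Sigma$ of curves of type at most $p$ such that, for distinct $x,x+z\in B\setminus\{0\}$,
\begin{equation}\label{EqClass}
\abs{\nabla\chi(x+z)-\nabla\chi(x)}\le C\abs z\Bigl[\bigl(\abs z+\dist(x,\Sigma)\bigr)^{\nu-2}+\bigl(\abs z+\abs x\bigr)^{-1}\Bigr].
\end{equation}
\end{defi}

These classes decrease as $\nu$ increases, and they contain the $\mathcal C^{1,1}$ kernels. For $p$ even and $\nu\ge1$, our model kernels are
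\begin{equation}\label{EqModel}
b_{p,\nu}(x)=(1-x_1^p-x_2^2)_+^\nu,\qquad\chi_{p,\nu}(x)=b_{p,\nu}(x-\e_2)+b_{p,\nu}(x)+b_{p,\nu}(x+\e_2).
\end{equation}

\begin{prop}\label{PropClass}
If $p$ is even and $\nu\in(1,2]$, every finite sum of translates of $b_{p,\nu}$ belongs to $\mathcal C^{1,\nu-1}\cap\mathcal K(p,\nu)$.
\end{prop}

\begin{proof}
Let $P(x)=1-x_1^p-x_2^2$ and $\Sigma=\{P=0\}$. Since $\nabla P\ne0$ on $\Sigma$, this is a smooth compact curve and $\abs P\ge c\,\dist(\cdot,\Sigma)$ on bounded sets. Its type is at most $p$, because the restriction of $P$ to a line is a non-zero polynomial of degree at most $p$. By separating the cases $\abs{s-t}\le\abs t/2$ and $\abs{s-t}>\abs t/2$, one checks that $\abs{s_+^{\nu-1}-t_+^{\nu-1}}\le C\abs{s-t}(\abs{s-t}+\abs t)^{\nu-2}$. The right-hand side increases with $\abs{s-t}$. Hence $\nabla b_{p,\nu}=\nu P_+^{\nu-1}\nabla P$ satisfies \eqref{EqClass} without its last term. This property is preserved by translations and sums.
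\end{proof}

The last term in \eqref{EqClass} allows a conical point at the origin. Thus $(1-\abs x)_+^\nu$ belongs to $\mathcal K(2,\nu)$. The area of $B(0,1)\cap B(x,1)$, whose radial derivative is $-(4-\abs x^2)_+^{1/2}$, belongs to the critical class $\mathcal K(2,3/2)$.

\section{Preliminary study of the optimal control problem}\label{SecOCP}

Given an equilibrium $Q$, we set
\[
W(t,x)=\int\chi(x-y)\eta(y)\diff m_t(y),\qquad k=g\circ W,\qquad(t,x)\in\R_+\times\R^2.
\]
Unless stated otherwise, constants depend only on $\Omega$, $g$, $\chi$, and $\eta$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Known properties}

The following facts are contained in \cite[Propositions 4.2--4.6 and 4.12, Lemma 4.13, Corollaries 4.14 and 5.3]{MS}, whose proofs give constants independent of $Q$.

\begin{prop}\label{PropKnown}
There are positive constants $K_{\min}$, $K_{\max}$, $T$, $c_0$, and $L\ge1$ with the following properties.
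\begin{enumerate}
\item One has $K_{\min}\le k\le K_{\max}$ and $\varphi(t,x)\le\dist(x,\partial\Omega)/K_{\min}\le T$. The functions $k$ and $\psi$ are $L$-Lipschitz continuous, and optimal trajectories exist from every $(t,x)$.
\item The function $\psi$ is non-decreasing along admissible curves. Along an optimal trajectory $\gamma$, it equals $\tau(\gamma)$ until the exit. Moreover, $\psi(t+s,x)\ge\psi(t,x)+c_0s$ for $s\ge0$.
\item If $\gamma$ is optimal from $(t_0,x_0)\in\R_+\times\Omega$, there is a Lipschitz costate $q:[t_0,\tau(\gamma)]\to\R^2\setminus\{0\}$ with $\abs{q(t_0)}=1$ such that
\begin{equation}\label{EqPMP}
\dot\gamma=k(t,\gamma)u,\qquad u=q/\abs q,\qquad\dot q=-\abs q\xi.
\end{equation}
For almost every $t$, the vector $\xi(t)$ is the spatial component of an element of Clarke's gradient of $k$ at $(t,\gamma(t))$. The vector $u(\tau(\gamma))$ is the outward unit normal to $\Omega$.
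\end{enumerate}
\end{prop}

The last assertion is the transversality condition, the sign being fixed by the fact that $\gamma$ arrives from inside. Note that $\abs\xi\le L$, so that $\abs{\dot u}\le L$ and $e^{-LT}\le\abs q\le e^{LT}$. Clarke's gradient is the convex hull of the limits of nearby gradients. Hence, if a component of $\nabla_xk$ is bounded above or below by a continuous function almost everywhere near $(t,\gamma(t))$, the same bound holds for $\xi(t)$.

If $\gamma$ is optimal from $(t,x)\in\R_+\times\Omega$, then $\psi(t,\gamma(t+s))\le\psi(t,x)-c_0s$ for small $s>0$. Therefore
\begin{equation}\label{EqGrad}
\nabla_x\psi(t,x)\cdot u(t)\le-c_0/K_{\max}\quad\text{whenever $\psi(t,\cdot)$ is differentiable at $x$.}
\end{equation}

\subsection{A one-sided estimate on level sets}

The next lemma replaces semiconcavity. It only involves the regularity of $k$ along one optimal trajectory $\gamma$, through the quantity
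\[
R_\gamma(s,r)=\sup_{\abs y\le r}\bigl[k(s,\gamma(s))+\xi(s)\cdot y-k(s,\gamma(s)+y)\bigr]\in[0,2Lr].
\]

\begin{lemm}\label{LemmOneSided}
There are $\sigma_0\in(0,1]$ and $A\ge1$ with the following property. Let $\gamma$ be optimal, $0\le t<\tau=\tau(\gamma)$, and $\sigma\in(0,\sigma_0]$. If $\gamma(t)+z\in\overline\Omega$ and $\psi(t,\gamma(t)+z)\ge\tau$, then
\begin{equation}\label{EqOneSided}
u(t)\cdot z\le A\left(\frac{\abs z^2}\sigma+\int_t^{\min(t+\sigma,\tau)}R_\gamma(s,A\abs z)\diff s\right).
\end{equation}
\end{lemm}

\begin{proof}
Set $A_0=e^L(1+4K_{\max}/K_{\min})$ and $\sigma_0=1/(LA_0)$, and let $r_0$ be a radius for the uniform exterior ball property of $\Omega$. The constant $A\ge A_0$ will be taken large in terms of $L$, $K_{\min}$, $K_{\max}$, and $r_0$. Suppose that \eqref{EqOneSided} fails. Then $0<\abs z<\sigma/A$. We construct a curve from $\gamma(t)+z$ that exits before time $\tau$.

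Let $n(s)$ be the rotation of $u(s)$ by a right angle, with the orientation chosen so that $n(t)\cdot z\ge0$. By \eqref{EqPMP}, $\dot u=-(\xi\cdot n)n$ and $\dot n=(\xi\cdot n)u$. Let $\vartheta=2\abs z/(K_{\min}\sigma)$, which is at most $1$ for $A$ large, and $t'=\min(t+\sigma,\tau)$. On $[t,t']$, solve
\[
\dot{\widetilde\gamma}=k(s,\widetilde\gamma)\bigl(\sqrt{1-\vartheta^2}\,u-\vartheta n\bigr),\qquad\widetilde\gamma(t)=\gamma(t)+z,
\]
and write $y=\widetilde\gamma-\gamma=au+a_\perp n$. From $\abs{\dot y}\le L\abs y+2K_{\max}\vartheta$ we get $\abs y\le A_0\abs z$. Hence
\begin{align*}
\dot a_\perp&=-\vartheta k(s,\widetilde\gamma)+(\xi\cdot n)a\le-2\abs z/\sigma+LA_0\abs z\le-\abs z/\sigma,\\
\dot a&=\sqrt{1-\vartheta^2}\,k(s,\widetilde\gamma)-k(s,\gamma)-(\xi\cdot n)a_\perp\ge(\xi\cdot u)a-K_{\max}\vartheta^2-R_\gamma(s,A_0\abs z).
\end{align*}
The initial value $a(t)=u(t)\cdot z$ violates \eqref{EqOneSided}. If $A\ge8e^LK_{\max}/K_{\min}^2$, the second inequality therefore gives
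\begin{equation}\label{EqAhead}
a\ge\tfrac12e^{-L}A\abs z^2\quad\text{on }[t,t'].
\end{equation}

Suppose first that $a_\perp$ does not vanish on $[t,t']$. Since $0\le a_\perp(t)\le\abs z$, we have $t'<t+\sigma$, that is, $t'=\tau$. For $A$ large, \eqref{EqAhead} and $\abs y\le A_0\abs z$ give
\begin{equation}\label{EqOutside}
2r_0\,u(\tau)\cdot y(\tau)>\abs{y(\tau)}^2.
\end{equation}
Suppose next that $a_\perp(s_*)=0$. On $[s_*,\tau]$, redefine $\widetilde\gamma=\gamma+au$ with $a(s)=a(s_*)e^{-2L(s-s_*)}$. Then $0<a\le A_0/A$. For $A$ large, we have $2La\le K_{\min}$, so that
\[
\abs{\dot{\widetilde\gamma}}\le\bigl(k(s,\gamma)-2La\bigr)+La\le k(s,\widetilde\gamma).
\]
We also have $a<2r_0$, so that \eqref{EqOutside} holds again.

In both cases, $\widetilde\gamma$ respects the speed limit and, by \eqref{EqOutside}, $\widetilde\gamma(\tau)$ lies in the open exterior ball at $\gamma(\tau)$. Thus $\widetilde\gamma$ meets $\partial\Omega$ before time $\tau$, which contradicts $\psi(t,\gamma(t)+z)\ge\tau$.
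\end{proof}

\subsection{The crowd is at least one-dimensional}

\begin{prop}\label{PropFronts}
Let $Z\subset\Omega$ be a Borel set. Assume that $\psi(0,Z)$ is contained in an interval of length $r$, and that each level set of $\psi(0,\cdot)$ meets $Z$ in a set of diameter at most $r'$. Then
\begin{equation}\label{EqCoarea}
\mathcal L^2(Z)\le Crr'.
\end{equation}
If $m_0$ has a bounded density, then, for all $t\ge0$, $x\in\R^2$, and $r>0$,
\begin{equation}\label{EqFrostman}
m_t(\Omega\cap B(x,r))\le C\lVert m_0\rVert_\infty r.
\end{equation}
\end{prop}

\begin{proof}
For $x\in\Omega$, let $u_x$ be the initial direction of some optimal trajectory from $x$. Fix $\sigma\le\sigma_0$ with $2LA^2\sigma\le1/8$ and let $r_1=\sigma/(8A)$. If $x,x'\in\Omega$ lie on the same level set and $\abs{x'-x}\le r_1$, Lemma \ref{LemmOneSided} gives $u_x\cdot(x'-x)\le\abs{x'-x}/4$.

Split $\Omega$ into at most $C$ sets of diameter at most $r_1$, on each of which $\abs{u_x-v}\le1/4$ for a fixed unit vector $v$. Two points of one such set on the same level satisfy $\abs{v\cdot(x'-x)}\le\abs{x'-x}/2$. On each level, the projection of this set onto $v^\perp$ thus has a $2$-Lipschitz inverse. Consequently $\mathcal H^1(Z\cap\{\psi(0,\cdot)=s\})\le Cr'$ for every $s$. Since $\abs{\nabla_x\psi(0,\cdot)}\ge c$ almost everywhere by \eqref{EqGrad}, the coarea formula gives \eqref{EqCoarea}.

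If $\gamma$ is optimal and $\gamma(t)\in\Omega\cap B(x,r)$, then $\psi(0,\gamma(0))=\psi(t,\gamma(t))$ belongs to a fixed interval of length $2Lr$. So \eqref{EqFrostman} follows from \eqref{EqCoarea} with $r'=\diam\Omega$.
\end{proof}

\section{Absolute continuity at and above the threshold}\label{SecAC}

\begin{theo}\label{TheoAC}
Assume Hypotheses \ref{Hyp}\ref{HDom} and \ref{HK}, and let $\chi\in\mathcal K(p,\nu)$ with $\nu\ge2-1/p$. Let $Q$ be any equilibrium such that $m_0$ has a bounded density. Then, for every $t\ge0$, the restriction of $m_t$ to $\Omega$ has a density $\rho_t$, and
\begin{equation}\label{EqTail}
\int_{\{\rho_t>M\}}\rho_t\diff x\le\frac C{(\log M)^2}\qquad\text{for all }M\ge2,
\end{equation}
where $C$ depends only on $\Omega$, $g$, $\chi$, $\eta$, and $\lVert m_0\rVert_\infty$. In particular, $\sup_t\int_\Omega\rho_t\log\rho_t\diff x<\infty$.
\end{theo}

We first bound the compression of the agents who meet little irregularity on their way, and then show that the other agents are few. We may assume that $\nu=2-1/p$. In this section, constants may also depend on $\lVert m_0\rVert_\infty$.

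\subsection{Compression at a given scale}

Let $\Sigma$ be given by Definition \ref{DefiClass} for the ball $B(0,(A+1)\diam\Omega)$, and let $\mu_t$ be the restriction of $m_t$ to $\Omega$. For a Borel set $G$ of trajectories, let $\mu_t^G$ be the restriction of ${e_t}_\#(Q|_G)$ to $\Omega$. For $j\ge1$, define
\begin{gather*}
\theta_j(x)=2^{j/p}\mathbf 1_{\{\dist(x,\Sigma)\le2^{-j}\}}+2^j\mathbf 1_{\{\abs x\le2^{-j}\}},\qquad\Theta_j(t,x)=\sum_{i=1}^j\int\theta_i(x-y)\diff\mu_t(y),\\
\mathcal N_j(\gamma)=1+\int_0^{\tau(\gamma)}\Theta_j(t,\gamma(t))\diff t.
\end{gather*}

\begin{lemm}\label{LemmCompression}
There is $C_1>0$ such that, for $j\ge1$, $\lambda\ge1$, and $G=\{\mathcal N_j\le\lambda^2\}$,
\[
\mu_t^G(B(x,2^{-j}))\le e^{C_1\lambda}4^{-j}\qquad\text{for all }t\ge0,\ x\in\R^2.
\]
\end{lemm}

\begin{proof}
The measures $\eta m_t=\eta\mu_t$ depend continuously on $t$ and have no atoms, by \eqref{EqFrostman}. Since $\nabla\chi$ is bounded and continuous away from the origin, $\nabla_xW=\nabla\chi*(\eta\mu_t)$ is continuous in $(t,x)$. Hence $\xi(s)=\nabla_xk(s,\gamma(s))$ in \eqref{EqPMP}.

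The right-hand side of \eqref{EqClass} increases with $\abs z$. If $\abs z\le r$ and $r\ge2^{-j}$, it is thus at most $Cr(1+\sum_{i\le j}\theta_i(x))$. Integrating against $\eta\mu_s$ and using $g\in\mathcal C^{1,1}$, we obtain
\begin{equation}\label{EqRemainder}
R_\gamma(s,r)\le Cr^2\bigl(1+\Theta_j(s,\gamma(s))\bigr)\qquad\text{for }2^{-j}\le r\le A\diam\Omega.
\end{equation}

Let $\gamma,\widetilde\gamma\in G$ be optimal, with controls $u,\widetilde u$ and with the same exit time $\tau>t$. Set $z=\widetilde\gamma-\gamma$, $\sigma=\sigma_0/\lambda$, and
\[
\Lambda(s)=\frac1\sigma+\int_s^{\min(s+\sigma,\tau)}\bigl[\Theta_j(s',\gamma(s'))+\Theta_j(s',\widetilde\gamma(s'))\bigr]\diff s'.
\]
When $s\le t$ and $\abs{z(s)}\ge2^{-j}$, Lemma \ref{LemmOneSided} and \eqref{EqRemainder}, applied to each trajectory, give $u\cdot z\le C\Lambda\abs z^2$ and $-\widetilde u\cdot z\le C\Lambda\abs z^2$. So $z\cdot\dot z\ge-C\Lambda\abs z^2$. It follows that the derivative of $\log\max(\abs z,2^{-j})$ is at least $-C\Lambda$ almost everywhere on $[0,t]$. By Fubini's theorem, $\int_0^t\Lambda\le T/\sigma+2\sigma\lambda^2\le C\lambda$. Therefore
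\begin{equation}\label{EqBackward}
\abs{z(0)}\le e^{C\lambda}\max(\abs{z(t)},2^{-j}).
\end{equation}

Now let $G'\subset G$ be a compact set of optimal trajectories with $\gamma(t)\in\Omega\cap B(x,2^{-j})$. Their exit times lie in an interval of length $2L2^{-j}$. By \eqref{EqBackward}, we may apply \eqref{EqCoarea} to $Z=e_0(G')$ with $r'=2e^{C\lambda}2^{-j}$. Thus $Q(G')\le m_0(Z)\le Ce^{C\lambda}4^{-j}$, and we conclude by inner regularity of $Q$.
\end{proof}

\subsection{Summation over the scales}

Let $E_j=\int\mathcal N_j\diff Q$ and $E_0=1$. Then
\begin{equation}\label{EqIncrement}
E_j-E_{j-1}=\int_0^T\iint\theta_j(x-y)\diff\mu_t(x)\diff\mu_t(y)\diff t.
\end{equation}
By Lemma \ref{LemmPairs} and \eqref{EqFrostman},
\begin{equation}\label{EqPairs}
\iint\theta_j(x-y)\diff\mu(x)\diff\mu(y)\le C\mu(\R^2)\qquad\text{for every measure }0\le\mu\le\mu_t.
\end{equation}
This only gives $E_j\le Cj$, but Lemma \ref{LemmCompression} allows the estimate to improve itself.

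\begin{lemm}\label{LemmSum}
One has $\sup_jE_j\le C$.
\end{lemm}

\begin{proof}
Let $\kappa=(\log2)/(4C_1)$, $j\ge1/\kappa$, and $G=\{\mathcal N_j\le(\kappa j)^2\}$. By Lemma \ref{LemmCompression}, $\mu_t^G$ gives mass at most $2^{j/4}4^{-j}$ to every ball of radius $2^{-j}$. The set $\{\dist(\cdot,\Sigma)\le2^{-j}\}$ is covered by $C2^j$ such balls. Since $p\ge2$, for every $x$,
\[
\int\bigl[\theta_j(x-y)+\theta_j(y-x)\bigr]\diff\mu_t^G(y)\le C2^{j/4}4^{-j}2^{j+j/p}\le C2^{-j/4}.
\]
The measure $\mu_t-\mu_t^G$ has mass at most $E_j/(\kappa j)^2$ by Markov's inequality, and we apply \eqref{EqPairs} to it. From \eqref{EqIncrement} and $E_j\ge1$, we obtain
\[
E_j-E_{j-1}\le C2^{-j/4}+CE_j/j^2\le C'E_j/j^2.
\]
Hence $E_j\le(1-C'/j^2)^{-1}E_{j-1}$ for all $j$ larger than a constant, and the corresponding infinite product converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoAC}]
Let $\lambda\ge1$ and $G=\{\sup_j\mathcal N_j\le\lambda^2\}$. By Lemma \ref{LemmSum} and monotone convergence, $\mu_t-\mu_t^G$ has mass at most $C/\lambda^2$. By Lemma \ref{LemmCompression}, the inequality $\mu_t^G\le e^{C_1\lambda}\mathcal L^2$ holds on all small dyadic squares, and hence as measures. Letting $\lambda\to\infty$ shows that $\mu_t$ has no singular part. On $\{\rho_t>2e^{C_1\lambda}\}$, at least half of the density comes from $\mu_t-\mu_t^G$, which gives \eqref{EqTail}. Integrating \eqref{EqTail} against $\diff M/M$ bounds the entropy.
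\end{proof}

\section{Collapse below the threshold}\label{SecCollapse}

In this section, $p\ge2$ is even, $1\le\nu<2-1/p$, and
\[
F(x)=b_{p,\nu}(x-\e_2)+b_{p,\nu}(x+\e_2)=\bigl(2\abs{x_2}-x_2^2-x_1^p\bigr)_+^\nu.
\]
An equilibrium is \emph{symmetric} if it is invariant under $\gamma\mapsto S\circ\gamma$.

\begin{theo}\label{TheoCollapse}
Let $p\ge2$ be even and $1\le\nu<2-1/p$. Assume Hypotheses \ref{Hyp}\ref{HDom}--\ref{HSym} and that $\chi-F$ is $\mathcal C^2$ near the origin, as is the case for $\chi=\chi_{p,\nu}$. For every $\varepsilon\in(0,1)$, there are a measure $m_0$ with density in $\mathcal C_{\mathrm c}^\infty(\Omega)$, a compact segment $\Delta\subset\Omega$, and a time interval $I$ of positive length with the following properties.
\begin{enumerate}
\item\label{CExist} There is a symmetric equilibrium with initial condition $m_0$.
\item\label{CCollapse} Every such equilibrium satisfies $m_t(\Delta)\ge1-\varepsilon$ for all $t\in I$.
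\item\label{CSemi} The value function of any such equilibrium is not locally semiconcave in $(0,\infty)\times\Omega$.
\end{enumerate}
\end{theo}

With Proposition \ref{PropClass}, this shows that the exponent in Theorem \ref{TheoAC} cannot be lowered for any even $p$. The idea is that, in a crowd of width $w$, a mass of order $w^{1/p}$ interacts with a given agent through the singular part of the kernel. The resulting transverse force has order $w^{\beta-1}$, where
\[
\beta=\nu+1/p<2.
\]
It reduces the width by a fixed factor in a time of order $w^{1-\beta/2}$, and these times are summable.

\subsection{The initial condition}\label{SecInitial}

Being connected and symmetric, $\Omega$ meets the axis $\{x_2=0\}$. Place the origin at the rightmost point of $\overline\Omega$ on this axis. The outward normal there is $\e_1$, so the outward normal at a nearby point $x\in\partial\Omega$ differs from $\e_1$ by at most $C\abs{x_2}$.

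Let $\ell>0$ be small. An optimal trajectory starting at any time from $\Omega\cap B(0,5\ell)$ exits within a time $5\ell/K_{\min}$. It thus stays in the open ball $U$ of center $0$ and radius $(6+5K_{\max}/K_{\min})\ell$, and $\abs{u-\e_1}\le C\ell$ along it. By \eqref{EqGrad}, for $\ell$ small and every $t$, one has $\partial_1\psi(t,\cdot)\le-c_1$ almost everywhere in $\Omega\cap B(0,5\ell)$, with $c_1=c_0/(2K_{\max})$. We also take $\ell$ so small that, on $U-U$, $\chi\ge\chi(0)/2$ and the second derivatives of $\chi-F$ are bounded by $C$.

Let $w_0>0$ be much smaller than $\ell$, so that $\mathcal R=[-4\ell,-\ell/4]\times[-2w_0,2w_0]$ lies in the interior of $\Omega\cap B(0,5\ell)$. For points of $\mathcal R$ with $x_1<x_1'$, and for all $t$,
\begin{equation}\label{EqBiLip}
c_1(x_1'-x_1)\le\psi(t,x_1,x_2)-\psi(t,x_1',x_2)\le L(x_1'-x_1).
\end{equation}
We take $m_0$ with density $f(x_1)f_0(x_2)$. Here $f$ is a smooth probability density that is positive exactly on $(-3\ell,-\ell)$, and $f_0$ is an even smooth probability density supported in $[-w_0/2,w_0/2]$.

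\begin{proof}[Proof of Theorem \ref{TheoCollapse}\ref{CExist}]
The speed $(\mu,x)\mapsto K(\frac12(\mu+S_\#\mu),x)$ is Lipschitz continuous and lies between positive constants. By \cite[Theorem 5.1]{MS}, it admits an equilibrium $Q'$ with initial condition $m_0$. The corresponding $k$ is invariant under $S$, so reflections of optimal trajectories are optimal. The average of $Q'$ and its reflection generates the same $k$ through $K$, and is therefore a symmetric equilibrium for $K$.
\end{proof}

From now on, $Q$ is any symmetric equilibrium with initial condition $m_0$. We denote by $\mathcal T$ the set of all optimal trajectories starting in the support of $m_0$. It is invariant under reflection. For $\gamma\in\mathcal T$, \eqref{EqPMP} gives
\begin{equation}\label{EqTransverse}
\dot\gamma_2=\alpha q_2,\qquad\dot q_2=-\abs q\xi_2,\qquad\text{where }\alpha=k(t,\gamma)/\abs q\in[c,C].
\end{equation}

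\subsection{The transverse force}

For $w>0$, let $H(x_1,w)=\bigl(x_1+(w/2)^{1/p},\,x_1+w^{1/p}\bigr)$.

\begin{lemm}\label{LemmForce}
Let $t\ge0$ and $x\in U$ with $x_2>0$. Then $\partial_2^+W(t,x)\ge-Cx_2$. If moreover $\frac34w<x_2<2w$ and $w\le1/36$, then
\[
\partial_2^+W(t,x)\ge\frac12\Bigl(\frac w4\Bigr)^{\nu-1}\int_{H(x_1,w)\times[-w,w]}\eta\diff m_t-Cx_2.
\]
\end{lemm}

\begin{proof}
The function $s\mapsto s_+^\nu$ is convex and non-decreasing, with slope at most $2$ on $(-\infty,1]$. Hence $\partial_{22}b_{p,\nu}\ge-4$ in the sense of distributions, and $\chi$ is semiconvex in $x_2$ on $U-U$. In particular, its one-sided derivatives exist there, and they may be taken under the integral defining $W$. By the symmetry of $\chi$ and of $\eta m_t$,
\[
\partial_2^+W(t,x)=\frac12\int\bigl[\partial_2^+\chi(z,s^+)-\partial_2^-\chi(z,s^-)\bigr]\eta(y)\diff m_t(y),\qquad z=x_1-y_1,\quad s^\pm=\abs{y_2}\pm x_2.
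\]
By semiconvexity, the bracket is at least $-Cx_2$. This proves the first claim.

For the second, let $y\in H(x_1,w)\times[-w,w]$, so that $w/2<z^p<w$. One has $\frac34w<s^+<3w$, and thus $2s^+-(s^+)^2-z^p\ge w/2-9w^2\ge w/4$. This gives $\partial_2F(z,s^+)\ge(w/4)^{\nu-1}$. On the other hand, $-2w<s^-<w/4$. The function $F(z,\cdot)$ vanishes on $[-w/4,w/4]$ and is non-increasing on $[-1,0]$, so $\partial_2^-F(z,s^-)\le0$. For these $y$, the bracket is therefore at least $(w/4)^{\nu-1}-Cx_2$.
\end{proof}

\begin{lemm}\label{LemmConfine}
If $\ell$ is small enough, independently of $w_0$ and $Q$, then $\abs{\gamma_2}\le w_0$ for every $\gamma\in\mathcal T$.
\end{lemm}

\begin{proof}
Suppose that $Y=\max\abs{\gamma_2}>w_0$. By symmetry, we may assume that $Y=\gamma_2(t_1)$ with $0<t_1\le\tau(\gamma)$. If $t_1<\tau(\gamma)$, then $q_2(t_1)=0$. If $t_1=\tau(\gamma)$, transversality gives $q_2(t_1)\le CY$.

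Since $\abs{\gamma_2(0)}<Y/2$, there is a last time $t_0<t_1$ with $\gamma_2(t_0)=Y/2$. On $(t_0,t_1)$, Lemma \ref{LemmForce} and $g'\le0$ give $\xi_2\le CY$. Thus $\dot q_2\ge-CY$ and, integrating backward from $t_1$, $q_2\le CY$. Then $Y/2=\int_{t_0}^{t_1}\alpha q_2\diff t\le C\ell Y$, which is false for small $\ell$.
\end{proof}

\subsection{Collapse in finite time}

We now fix $\ell$ and $f$. Constants may depend on $\ell$, $f$, and $\varepsilon$, but not on $w_0$ or $Q$, and $w_0$ will be taken small in terms of them. Let $T_0=\ell/(2K_{\max})$. For $t\le T_0$, all trajectories of $\mathcal T$ lie in $[-7\ell/2,-\ell/2]\times[-w_0,w_0]$. On $[0,T_0]\times\mathcal R$, we have $\eta\ge c$ and $W\ge c$, and thus $g'(W)\le-c$.

\begin{proof}[Proof of Theorem \ref{TheoCollapse}\ref{CCollapse}]
We label the agents by their exit times. For $\delta>0$, let $P_\delta=[-3\ell+\delta,-\ell-\delta]$, and fix $\delta$ such that $\int_{P_{3\delta}}f\ge1-\varepsilon$. Let $J_0$ and $J_\infty$ be the images of $P_\delta$ and $P_{2\delta}$ under $\psi(0,\cdot,0)$. For $w_0$ small,
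\begin{equation}\label{EqLabels}
Q(\tau\in J_\infty)\ge1-\varepsilon,\qquad Q(\tau\in J)\ge c\abs J\quad\text{for every interval }J\subset J_0.
\end{equation}
Indeed, let $\abs{x_2}\le w_0$. The map $\psi(0,\cdot,x_2)$ satisfies \eqref{EqBiLip} and is within $Lw_0$ of $\psi(0,\cdot,0)$. So it sends $P_{3\delta}$ into $J_\infty$, and it sends $P_{\delta/2}$, where $f\ge c$, onto an interval containing $J_0$.

Let $w_n=(3/4)^nw_0$ and $I_0=[0,T_0]$. Define $J_{n+1}$ by removing a length $3Lw_n^{1/p}$ from each end of $J_n$. Define $I_{n+1}$ by removing a length $C_2w_n^{1-\beta/2}$ from each end of $I_n$, where $C_2$ is chosen below. Since $\beta<2$, for $w_0$ small every $J_n$ contains $J_\infty$ and every $I_n$ contains $I=[T_0/3,2T_0/3]$. We prove by induction that
\begin{equation}\label{EqInduction}
\abs{\gamma_2(t)}\le w_n\qquad\text{whenever }t\in I_n,\ \gamma\in\mathcal T,\text{ and }\tau(\gamma)\in J_n.
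\end{equation}
By \eqref{EqLabels}, this gives the result with $\Delta=[-4\ell,-\ell/4]\times\{0\}$.

The case $n=0$ is Lemma \ref{LemmConfine}. Assume \eqref{EqInduction} for $n$, write $w=w_n$, and let $\gamma\in\mathcal T$ with $\tau(\gamma)\in J_{n+1}$. We claim that
\begin{equation}\label{EqPush}
\dot q_2(t)\ge cw^{\beta-1}\qquad\text{for almost every }t\in I_n\text{ such that }\gamma_2(t)>\tfrac34w.
\end{equation}

Let $t_*$ be an interior point of $I_n$ with $\gamma_2(t_*)>\frac34w$. Since $\gamma_2(t_*)\le w$, every $(t,x)$ close enough to $(t_*,\gamma(t_*))$ satisfies
\[
t\in I_n,\qquad\tfrac34w<x_2<2w,\qquad\abs{\psi(t,x_1,0)-\tau(\gamma)}\le2Lw.
\]
For $w_0$ small, $H=H(x_1,w)$ is contained in $[-4\ell,-\ell/4]$. By \eqref{EqBiLip}, its image under $\psi(t,\cdot,0)$ is an interval of length at least $cw^{1/p}$. The points of this image are within $3Lw^{1/p}$ of $\tau(\gamma)$, so they belong to $J_n$. Remove a length $Lw$ from each of its ends. Since $p\ge2$ and $w$ is small, the remaining interval $J$ still has length at least $cw^{1/p}$.

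Let $\widetilde\gamma\in\mathcal T$ with $\tau(\widetilde\gamma)\in J$, and let $y=\widetilde\gamma(t)$. By \eqref{EqInduction}, $\abs{y_2}\le w$, so $\psi(t,y_1,0)$ is within $Lw$ of $\tau(\widetilde\gamma)$. As $\psi(t,\cdot,0)$ is strictly monotone, $y_1\in H$. Hence $m_t(H\times[-w,w])\ge cw^{1/p}$ by \eqref{EqLabels}. Lemma \ref{LemmForce} gives $\partial_2^+W(t,x)\ge cw^{\beta-1}-Cw$, and the last term is absorbed because $\beta<2$. Thus $\partial_2k\le-cw^{\beta-1}$ almost everywhere near $(t_*,\gamma(t_*))$, and \eqref{EqPush} follows from \eqref{EqTransverse}.

Suppose now that $\gamma_2(t_1)>\frac34w$ for some $t_1\in I_{n+1}$. If $q_2(t_1)\ge0$, then, by \eqref{EqTransverse} and \eqref{EqPush}, $q_2$ and $\gamma_2$ increase from $t_1$ until the end of $I_n$, and
\[
\gamma_2(t_1+s)>c_2w^{\beta-1}s^2\qquad\text{for }s\ge0,\ t_1+s\in I_n.
\]
The constant $c_2$ does not depend on $n$, $w_0$, or $C_2$. Choosing $C_2=c_2^{-1/2}$ and $s=C_2w^{1-\beta/2}$ gives $\gamma_2(t_1+s)>w$, contrary to \eqref{EqInduction}. If $q_2(t_1)<0$, the same argument applies backward in time. Thus $\gamma_2\le\frac34w$ on $I_{n+1}$, and the lower bound follows by reflection.
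\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoCollapse}\ref{CSemi}]
Since $m_0$ does not charge the axis, \ref{CCollapse} provides $\gamma\in\mathcal T$ with $\gamma_2(0)>0$ that first meets the axis at a time $t_1\in(0,T_0]$. Suppose that $\psi$ is semiconcave near $(t_1,\gamma(t_1))$, and let $t<t_1$ be close to $t_1$. We argue as in \cite[Theorem 4.20]{MS}.

The directional derivatives of $\psi$ at $(t,\gamma(t))$ are minima over its superdifferential \cite[Theorem 3.3.6]{CS}. By Proposition \ref{PropKnown}, the derivative is $0$ in the direction $(1,ku)$, non-negative in the directions $(1,kv)$ with $\abs v=1$, and at least $c_0$ in the direction $(1,0)$. Hence some supergradient $(\pi_0,\pi)$ satisfies $\pi_0+k\pi\cdot u=0$ and $\pi_0\ge\max(k\abs\pi,c_0)$. It follows that $\pi=-(\pi_0/k)u$. By symmetry and semiconcavity,
\[
0=\psi(t,S\gamma(t))-\psi(t,\gamma(t))\le2(\pi_0/k)u_2(t)\gamma_2(t)+C\gamma_2(t)^2.
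\]
So $\dot\gamma_2\ge-C\gamma_2$ just before $t_1$, with $C$ depending on the semiconcavity constant. This is incompatible with $\gamma_2(t_1)=0$.
\end{proof}

\section{Examples}\label{SecEx}

\subsection{A radially decreasing kernel in a periodic corridor}

The two outer terms of $\chi_{p,\nu}$ can be read as the effect of two neighboring lanes at distance one. In a periodic corridor, these lanes are made of actual agents. Let $N\ge2$ be an integer and $X=[-1,1]\times(\R/N\mathbb Z)$, with its flat distance and with exit $\partial X$. Equilibria are defined as before, for
\[
K(\mu,x)=g\left(\int_X\bigl(1-\dist(x,y)^2\bigr)_+^\nu\,\eta_0(y_1)\diff\mu(y)\right).
\]
Here $g$ is as in Hypotheses \ref{Hyp}\ref{HK} and \ref{HCong}, and $\eta_0$ is Lipschitz continuous, positive on $(-1,1)$, and zero at $\pm1$.

\begin{coro}\label{CoroCorridor}
If $\nu\ge3/2$, every equilibrium on $X$ with bounded initial density is absolutely continuous in $X\setminus\partial X$ at all times. If $1\le\nu<3/2$ and $\varepsilon\in(0,1)$, there is an equilibrium with smooth initial density for which, during a time interval of positive length, $N$ parallel segments in $X\setminus\partial X$ carry a mass at least $1-\varepsilon$.
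\end{coro}

\begin{proof}
On the strip $[-1,1]\times\R$, the kernel lifts to $\chi^N=\sum_{n\in\mathbb Z}b_{2,\nu}(\cdot-nN\e_2)\le1$. All speeds below lie between constants $K_{\min}$ and $K_{\max}$ depending only on $g$ and $\eta_0$. Every agent can leave the strip within a time $1/K_{\min}$, and no admissible curve travels further than $K_{\max}/K_{\min}$ in that time. Choose $\Omega$ and $\eta$ as in Hypotheses \ref{Hyp} that agree with the open strip and with $\eta_0$ in $\{\abs{x_2}\le N+1+K_{\max}/K_{\min}\}$. For initial points with $\abs{x_2}\le N$, optimality in the strip and in $\Omega$ are then equivalent.

Lift an equilibrium on $X$ so that its initial points satisfy $0\le x_2<N$. This gives an equilibrium in $\Omega$ for the kernel $\chi^N$. If $\nu\ge3/2$, then $\chi^N\in\mathcal K(2,3/2)$, and Theorem \ref{TheoAC} applies.

If $\nu<3/2$, apply Theorem \ref{TheoCollapse} with the kernel $\sum_{i=0}^{N-1}\chi^N(\cdot-i\e_2)$, which equals $\chi_{2,\nu}$ near the origin, and with $g(\cdot/N)$ in place of $g$. The speed generated by the resulting equilibrium is $1$-periodic in $x_2$. Average the translates of this equilibrium by $i\e_2$, $0\le i<N$, and project onto $X$. The measure obtained generates the same speed and is concentrated on optimal trajectories, so it is the required equilibrium.
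\end{proof}

\subsection{A kernel singular along a line}

When the singular set is straight, collapse needs no symmetry and involves the whole crowd. The kernel in the next statement can be chosen even, compactly supported, and of class $\mathcal C^{1,\nu-1}$.

\begin{prop}\label{PropFlat}
Let $1<\nu<2$ and assume Hypotheses \ref{Hyp}\ref{HDom}--\ref{HCong}. Suppose that, near the origin, $\Omega$ coincides with $\{x_1<0\}$ and $\chi(x)=1+\abs{x_2}^\nu$. Then there are a ball $B\subset\Omega$ and a time interval $I$ of positive length such that, for every equilibrium with $m_0(B)=1$ and every $t\in I$, the measure $m_t$ is supported on a horizontal segment in $\Omega$.
\end{prop}

\begin{proof}
Let $B=B(-\ell\e_1,w_0)$ with $w_0\le\ell/4$. The set $\mathcal T$ of optimal trajectories starting in $B$ is compact \cite[Lemma 5.5]{MS}. Its elements stay in the ball $U$ of Section \ref{SecInitial}. We fix $\ell$ so small that $\Omega$ and $\chi$ have the stated forms on $U$ and $U-U$, respectively. Then $\partial_2k$ is continuous on $\R_+\times U$. In \eqref{EqTransverse}, $\alpha$ is Lipschitz continuous, $q_2$ is $\mathcal C^1$, and $q_2(\tau(\gamma))=0$. So the functions $\gamma_2$, $\gamma\in\mathcal T$, are bounded in $\mathcal C^{1,1}(\R_+)$. Hence $Y_\pm(t)=\max_{\gamma\in\mathcal T}(\pm\gamma_2(t))$ are Lipschitz continuous and semiconvex, and they are constant for $t\ge T$.

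Let $t>0$ be a time at which $Y_+$ has a second-order expansion, and let $\gamma$ attain the maximum. Then $\dot Y_+(t)=\dot\gamma_2(t)$, and $\ddot Y_+(t)$ is at least the lower right derivative of $\dot\gamma_2$ at $t$. That derivative is $0$ if $t\ge\tau(\gamma)$. Otherwise, \eqref{EqTransverse} gives
\begin{equation}\label{EqEnvelope}
\ddot Y_+(t)\ge-C\abs{\dot Y_+(t)}+c\,\abs{g'(W(t,\gamma(t)))}\int(Y_+(t)-y_2)^{\nu-1}\eta(y)\diff m_t(y).
\end{equation}
The singular part of $\ddot Y_+$ is non-negative, so $\ddot Y_+\ge-C\abs{\dot Y_+}$ as measures. Thus $\dot Y_+\exp(C\int_0^t\operatorname{sign}\dot Y_+)$ is non-decreasing. It vanishes for large $t$, and therefore $\dot Y_+\le0$. The same holds for $Y_-$. The width $D=Y_++Y_-$ is thus non-increasing, with $D(0)\le2w_0$.

Up to time $T_0=\ell/(4K_{\max})$, all trajectories stay in $B(-\ell\e_1,\ell/2)$, where $\eta\ge c$ and $\abs{g'(W)}\ge c$. Add \eqref{EqEnvelope} to its analogue for $Y_-$ and use the subadditivity of $s\mapsto s^{\nu-1}$. This gives $(e^{-Ct}\dot D)'\ge cD^{\nu-1}$ on $(0,T_0)$. As $\dot D\le0$, we get $-\dot D(t)\ge c\int_t^{T_0}D^{\nu-1}$, and then
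\[
D(t)\ge ch^2D(t+2h)^{\nu-1}\qquad\text{whenever }t+2h\le T_0.
\]
So a bound $D\le w$ improves to $D\le w/2$ within a time $Cw^{1-\nu/2}$. Starting from $w=2w_0$, these times add up to at most $Cw_0^{1-\nu/2}$. For $w_0$ small, $D=0$ on $I=[T_0/2,T_0]$.
\end{proof}

\section*{Index of notations}

\begin{center}
\begin{tabular}{lll}
\hline
Notation & Description & Defined in\\
\hline
$S$ & Reflection across the horizontal axis & Section \ref{SecNot}\\
$\varphi$, $\psi$ & Value function and optimal instant of arrival & Section \ref{SecModel}\\
$\tau(\gamma)$ & Exit time of the trajectory $\gamma$ & Section \ref{SecModel}\\
$\mathcal K(p,\nu)$ & Kernels of order $\nu$ along curves of type at most $p$ & Definition \ref{DefiClass}\\
$b_{p,\nu}$, $\chi_{p,\nu}$ & Model kernels & \eqref{EqModel}\\
$W$, $k$ & Averaged density and speed at equilibrium & Section \ref{SecOCP}\\
$u$, $q$, $\xi$ & Control, costate, and generalized gradient of $k$ & \eqref{EqPMP}\\
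\hline
\end{tabular}
\end{center}

\end{document}
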